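\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\xx{{\bf x}}\def\uu{{\bf u}}\def\vv{{\bf v}}\def\ww{{\bf w}}
\def\yy{{\bf y}}\def\zz{{\bf z}}
\def\bbeta{{\boldsymbol\beta}}\def\btheta{{\boldsymbol\theta}}
\def\balpha{{\boldsymbol\alpha}}
\newcommand{\re}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Censored broken adaptive ridge rank regression in high dimensions:\\ the oracle property and two dimension thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The broken adaptive ridge (BAR) estimator based on the induced-smoothed Gehan loss is known to have the oracle property in the right-censored accelerated failure time model when the number $p$ of covariates is fixed. We prove this property for $p$ up to a constant fraction of the sample size $n$ and, from a LASSO starting value, for $p$ exponential in a power of $n$. The number of non-zero coefficients may be any $o(n^{1/2})$. The iteration converges geometrically, and neither screening nor an assumption on the sample Hessian is needed. These results require the smoothing matrix to be calibrated by its trace. With the customary matrix of order $I_p/n$ and a penalty of order $o(n^{1/2})$, there are two sharp thresholds. Under independent censoring with increasing hazards, the oracle property is attainable if and only if $p=o(n^{1/2})$. Consistent selection remains attainable for $p=o(n^{3/4})$. Beyond that point the estimator can retain, with probability tending to one, a covariate that affects only the censoring time.
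\end{abstract}

\section{Introduction}

Penalized variable selection is most needed when the number $p$ of covariates is comparable to the sample size $n$, or larger. Its usual benchmark is the oracle property \citep{FL01}: a procedure should find the $q$ informative covariates and estimate their effects as well as if they had been known. The broken adaptive ridge (BAR) method pursues this goal through repeated ridge fits, each weighted by the inverse squares of the previous coefficients \citep{FN16}.

\citet{Dai18} proved the oracle property of BAR for least squares with diverging $p<n$. Versions for the Cox model followed \citep{Kawa20,Zhao20}. For the accelerated failure time (AFT) model, \citet{Sun22} and \citet{Lee24} applied BAR to imputed responses. The theorem of \citet{Sun22} assumes censoring independent of the covariates, and needs either $p=o(n^{1/2})$ or a screening step with $q=o(n^{1/3})$. Recently, \citet{CMP26} obtained estimation and prediction bounds for least squares BAR in vector autoregressions of polynomially growing dimension.

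Rank estimation avoids imputation and allows censoring to depend on the covariates \citep{Ts90}. Penalized Gehan estimators have an oracle theory for fixed $p$ \citep{Xu10} and algorithms for large $p$ \citep{SM22}. \citet{Seon26} combined BAR with the induced smoothing (IS) of the Gehan loss \citep{BW07,JS09}. Their main theorem gives the oracle property of this IS-BAR estimator for fixed $p$, and they leave diverging dimension as an open problem. More is known without censoring. \citet{Wang20} and \citet{Zhou24} treat sparse rank regression with $p\gg n$. Normal limits for unpenalized rank estimators are available, up to logarithms, in dimension $o(n^{1/3})$ \citep{Tu26} and $o(n^{3/8})$ \citep{Chen26}. Without censoring, however, a symmetry makes the smoothed Wilcoxon score unbiased at every bandwidth, and censoring destroys that symmetry.

In this paper, we solve the problem of diverging dimension for IS-BAR. For signals bounded away from zero, Theorem \ref{thm1} gives the oracle property whenever $q^2+q\log^2p=o(n)$, provided the smoothing matrix has a suitable trace. The original unpenalized starting value can be kept while $p$ is below a constant fraction of $n$. We then determine how far the customary smoothing matrix, of order $I_p/n$, can be used. The normal limit is lost at $p\asymp n^{1/2}$ (Theorem \ref{thm2}), and selection can fail from $p\asymp n^{3/4}$ onwards (Theorem \ref{thm3}).

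The proofs rest on a lower bound for the curvature of the smoothed loss. It holds at all distances up to one, even when the bandwidth is smaller than the estimation error, and it makes each BAR step halve the distance to a sparse fixed point. We borrow several ideas. The curvature bound adapts the small-ball method of \citet{Men15} and is related to the local strong convexity results of \citet{TWZ22}. The score is linearized through Hoeffding's decomposition, as in \citet{Sher93} and \citet{Fan20}. The inactive coordinates are controlled by a Cauchy--Schwarz step familiar from reweighted least squares \citep{DDFG10}. Our trace condition is the analogue of the bandwidth condition $nh^4\to0$ of \citet{Hel07}.

Section \ref{sec2} defines the estimator and states the main theorem. Section \ref{sec3} gives the two thresholds, and Section \ref{sec4} concludes. All proofs are in the Supplementary Materials, which follow the main text.

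\section{Statistical Model}\label{sec2}

\subsection{Induced smoothing for the Gehan loss}

Consider independent and identically distributed subjects following
$$\log T_i=\xx_i^T\bbeta_0+\varepsilon_i,\qquad i=1,\ldots,n.$$
With censoring times $C_i$, we observe $\tilde T_i=\min(T_i,C_i)$, $\delta_i=I(T_i<C_i)$ and $\xx_i\in\re^p$. Put $e_i(\bbeta)=\log\tilde T_i-\xx_i^T\bbeta$ and $\ww_{ij}=\xx_i-\xx_j$. The Gehan loss and score are
$$\tilde L_n(\bbeta)=\frac1{n(n-1)}\sum_{i\ne j}\delta_i\{e_j(\bbeta)-e_i(\bbeta)\}_+,\qquad
\tilde S_n(\bbeta)=\frac1{n(n-1)}\sum_{i\ne j}\delta_i\ww_{ij}I\{e_i(\bbeta)<e_j(\bbeta)\}.$$
Let $\Sigma$ be positive definite, and non-random unless stated otherwise. Let $\zz\sim N(0,I_p)$ be independent of the data. The smoothed loss $L_n(\bbeta)=E_\zz\tilde L_n(\bbeta+\Sigma^{1/2}\zz)$ is non-negative, smooth and convex, with gradient
$$S_n(\bbeta)=E_\zz\tilde S_n(\bbeta+\Sigma^{1/2}\zz)=\frac1{n(n-1)}\sum_{i\ne j}\delta_i\ww_{ij}\Phi\left(\frac{e_j(\bbeta)-e_i(\bbeta)}{r_{ij}}\right),\qquad r_{ij}^2=\ww_{ij}^T\Sigma\ww_{ij}.$$
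Terms with $\ww_{ij}=0$ are zero. We call $h=(\tr\Sigma)^{1/2}$ the bandwidth and $B=ES_n(\bbeta_0)$ the smoothing bias.

Write $\tau_i=\log C_i-\xx_i^T\bbeta_0$, $e_i=e_i(\bbeta_0)=\min(\varepsilon_i,\tau_i)$ and $Z_i=(\xx_i,\varepsilon_i,\tau_i)$. The slope matrix $A$ is the derivative of $E\tilde S_n(\bbeta)$ at $\bbeta_0$. For $j\ne i$, define
$$\xi_i=E\big[\ww_{ij}\{\delta_iI(e_i<e_j)-\delta_jI(e_j<e_i)\}\mid Z_i\big],\qquad \bar\xi=n^{-1}\textstyle\sum_i\xi_i,\qquad \Gamma=\mathrm{Var}(\xi_i).$$

\subsection{Broken adaptive ridge estimation}

For $\lambda>0$, the BAR map is
\begin{equation}\label{eq:bar}
\eta(\bbeta)=\argmin_{\btheta}\bigg\{L_n(\btheta)+\frac{\lambda}{2n}\sum_{l:\,\beta_l\ne0}\theta_l^2/\beta_l^2\bigg\},
\end{equation}
where $\theta_l$ is held at zero whenever $\beta_l=0$. The minimizer exists and is unique. The IS-BAR estimator is the limit of $\hat\bbeta^{(k)}=\eta(\hat\bbeta^{(k-1)})$. \citet{Seon26} start from a minimizer $\tilde\bbeta$ of $L_n$. For $p\ge n$ the loss is constant along some line, so we also consider the IS-LASSO start
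$$\check\bbeta\in\argmin_{\btheta}\{L_n(\btheta)+(\lambda/n)^{1/2}\|\btheta\|_1\}.$$

\begin{remark}
The scale $\lambda/n$ in \eqref{eq:bar} is that of the coordinate update of \citet{Seon26}. It is the scale appropriate to their condition (A5), which asks that $\lambda\to\infty$ and $\lambda=o(n^{1/2})$. We do not restrict $\btheta$ to a compact set.
\end{remark}

\subsection{Asymptotic results}

Let $\bbeta_0=(\bbeta_{10}^T,0^T)^T$, where the $q\ge1$ entries of $\bbeta_{10}$ are non-zero. Subscripts $1$ and $2$ on a vector denote its first $q$ and last $p-q$ entries. The leading $q\times q$ blocks of $A$ and $\Gamma$ are $A_1$ and $\Gamma_1$. Signal strength is measured by
$$b=\min\{1,|\beta_{01}|,\ldots,|\beta_{0q}|\},\qquad \omega^2=\textstyle\sum_{l\le q}\beta_{0l}^{-2}.$$
The quantities $p,q,\bbeta_0,\Sigma,\lambda$ and the law of $(\xx,C)$ may depend on $n$. The constant $K\ge1$ below does not.

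\begin{description}
\item[\rm (C1)] $E\xx=0$, and $E\exp\{(\uu^T\xx)^2/K^2\}\le2$ for every unit vector $\uu$.
\item[\rm (C2)] $\varepsilon$ is independent of $(\xx,C)$ and has a fixed density $f$ of total variation at most $K$.
\item[\rm (C3)] The function $t\mapsto P(\log C>t\mid\xx)$ is $K$-Lipschitz.
\item[\rm (C4)] The smallest eigenvalue of $A$ is at least $1/K$.
\item[\rm (C5)] $q=o(n^{1/2})$ and $q\log(np)=o(nh)$.
\item[\rm (C6)] $\lambda\to\infty$ and, for a sufficiently small constant $\gamma\in(0,1)$ depending only on $K$ and $f$,
$$\log(2p)+nh^4\le\gamma^2\lambda,\qquad \lambda(1+\omega^2)\le\gamma^2n,\qquad q\le\gamma^2nb^2.$$
\end{description}
Centering in (C1) only moves a constant into the error, and the covariates may be unbounded. Condition (C2) requires no moments and allows jumps, as in the exponential density. Condition (C3) is a conditional version, on the log scale, of the bounded censoring density assumed by \citet{Seon26}. Their eigenvalue bounds on the sample Hessian are replaced by (C4) and the lower bound on $h$ in (C5).

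We say that the \emph{oracle property} holds if two things are true. First, with probability tending to one, the iterates converge to a vector $\hat\bbeta$ with the same support as $\bbeta_0$. Second, for every sequence of unit vectors $\vv\in\re^q$,
\begin{equation}\label{eq:clt}
n^{1/2}\,\vv^T(\hat\bbeta_1-\bbeta_{10})\big/(\vv^TA_1^{-1}\Gamma_1A_1^{-1}\vv)^{1/2}\to_dN(0,1).
\end{equation}

\begin{theorem}\label{thm1}
Assume (C1)--(C6), and let $\mathcal B=\{\bbeta:\|\bbeta-\bbeta_0\|\le b/4\}$.
\begin{enumerate}[label=(\alph*)]
\item The following hold with probability tending to one. The map $\eta$ has exactly one fixed point $\hat\bbeta$ in $\mathcal B$. It satisfies $\hat\bbeta_2=0$, and $\hat\bbeta_1$ has the signs of $\bbeta_{10}$. For every $\hat\bbeta^{(0)}\in\mathcal B$ and every $k$,
$$\|\hat\bbeta^{(k)}-\hat\bbeta\|\le2^{-k}\|\hat\bbeta^{(0)}-\hat\bbeta\|.$$
If $p\le\gamma^2nb^2$, then $\tilde\bbeta$ exists and lies in $\mathcal B$. If $q\lambda\le\gamma^2nb^2$, then $\check\bbeta\in\mathcal B$.
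\item Let $\rho=(q/n)^{1/2}+h^2+\lambda\omega/n$, and let $\hat\bbeta_1^{-1}$ be the entrywise reciprocal. Then $\|B\|=O(h^2)$ and
$$\big\|\hat\bbeta_1-\bbeta_{10}+A_1^{-1}\big(\bar\xi_1+B_1+n^{-1}\lambda\hat\bbeta_1^{-1}\big)\big\|=O_P\{\rho(\rho+h)\}.$$
If also $\tr\Sigma=o(n^{-1/2})$ and $\lambda\omega=o(n^{1/2})$, then \eqref{eq:clt} holds.
\end{enumerate}
\end{theorem}

For fixed $p$ and $\bbeta_0$, and $\Sigma$ of order $I_p/n$, all the rate conditions follow from (A5). We then recover the conclusion of Theorem 1 of \citet{Seon26}.

To see the new range, let $b$ be bounded away from zero, and let $\lambda$ be a large constant multiple of $\log(np)$. Suppose that
$$q^2+q\log^2p=o(n).$$
Then $q\log(np)=o(n^{3/4})$, so some $h=o(n^{-1/4})$ satisfies (C5). With this bandwidth the oracle property holds from $\check\bbeta$. It also holds from $\tilde\bbeta$ if $p\le\gamma^2b^2n$, which is the largest possible order for that start. The single choice $\Sigma=n^{-2/3}p^{-1}I_p$ serves all $q=o(n^{1/2})$ and $\log p=O(n^{1/6})$.

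\section{Dimension thresholds}\label{sec3}

Induced smoothing customarily takes $\Sigma$ of the same order as the covariance of the unpenalized estimator, so that $h^2\asymp p/n$. We now show that the two restrictions on large $h$ in Theorem \ref{thm1} are then sharp. The lower bounds use the following class of models.

\begin{description}
\item[\rm (M)] The hazard function of $\varepsilon$ is non-decreasing, and $\tau=V-\xx^T\balpha$ with $1/K\le\|\balpha\|\le K$. Here $V$ is independent of $\xx$, has a fixed bounded density, and has a continuous, strictly increasing hazard function on $\re$.
\end{description}

\subsection*{Scenario (a): Independent censoring}

When $C$ is independent of $\xx$, the representation in (M) holds with $V=\log C$ and $\balpha=\bbeta_0$.

\begin{theorem}\label{thm2}
Assume (C1)--(C4) and $p<n$. Let the eigenvalues of $n\Sigma$ lie in $[1/K,K]$, and start from $\tilde\bbeta$.
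\begin{enumerate}[label=(\alph*)]
\item If $p=o(n^{1/2})$, $p=o(nb^2)$, $\lambda/\log(2p)\to\infty$ and $\lambda(1+\omega)=o(n^{1/2})$, then the oracle property holds. In this part $q\le p$ is arbitrary, censoring may depend on $\xx$, and $\Sigma$ may depend on the data.
\item Let $q$ and $\bbeta_{10}$ be fixed, let (M) hold with $\balpha=\bbeta_0$, and let $\lambda=o(n^{1/2})$. If the oracle property holds, then $p=o(n^{1/2})$.
\end{enumerate}
\end{theorem}

Part (b) covers standard normal covariates, normal or exponential errors, and exponential censoring times. This is the first simulation design of \citet{Seon26}, with more noise covariates added. These covariates do harm even after they have been removed from the model, because they remain in $r_{ij}$.

\subsection*{Scenario (b): A covariate that affects only censoring}

\begin{theorem}\label{thm3}
Let $\xx_i\sim N(0,I_p)$, $\log T_i=x_{i1}+\varepsilon_i$ and $\log C_i=V_i-x_{i2}$, with $\varepsilon$ and $V$ as in (C2) and (M). Let $\Sigma=\sigma^2I_p/n$ for a constant $\sigma\ge1$. Suppose that $2\le p=o(n)$, $\lambda\to\infty$ and $\lambda=o(n)$, and start from $\tilde\bbeta$.
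\begin{enumerate}[label=(\alph*)]
\item If $\lambda/(\log p+p^2/n)\to\infty$, the true model is selected with probability tending to one.
\item If $\sigma$ is a sufficiently large constant and $\lambda=o(p^2/n)$, then, with probability tending to one, the second coordinate of $\hat\bbeta^{(k)}$ is at least $p/n$ for every $k$.
\end{enumerate}
\end{theorem}

Thus the term $nh^4$ in (C6) has the correct order. In this model, for large $\sigma$, some $\lambda$ satisfying (A5) gives consistent selection if and only if $p=o(n^{3/4})$. With $\Sigma=n^{-2/3}p^{-1}I_p$, Theorem \ref{thm1} gives the full oracle property in the same model for all $p=o(n)$.

\section{Conclusions}\label{sec4}

The oracle property of IS-BAR extends to high dimensions once the smoothing matrix is calibrated by its trace. With the customary calibration, the dimension limits are $n^{1/2}$ for the normal limit and, under (A5), $n^{3/4}$ for selection.

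Some questions remain open. We have not shown that $q=o(n^{1/2})$ or the conditions on the signal are necessary. The lower bounds are proved only for non-random $\Sigma$. Like the theorem of \citet{Seon26}, our results concern the iteration \eqref{eq:bar} with right-censored data. They do not cover its quadratic approximation or clustered interval-censored outcomes.

\appendix
\section*{Supplementary Materials}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation and tools}

The letters $c$ and $M$ denote positive constants that may change from line to line. They depend only on $K$, $f$ and, under (M), the law of $V$. They never depend on $\gamma$ or $\sigma$. We write ``whp'' for ``with probability tending to one''. Put $\mu=\lambda/n$ and $\zeta=\Sigma^{1/2}\zz$, so that $E\|\zeta\|^2=h^2$. For a generic pair $i\ne j$, write $\ww=\ww_{ij}$ and $r=r_{ij}$. Let $F$ be the distribution function of $\varepsilon$, $\bar F=1-F$, $G_i(t)=P(\tau_i>t\mid\xx_i)$ and $H_i=\bar FG_i$. Note that $f\le K$.

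Besides symmetrization, contraction, and the Bernstein, Chernoff and bounded difference inequalities, we use four standard results.
\begin{description}
\item[\rm (T1)] Suppose that $P\{|X_s-X_t|>D(s,t)(a_1y^{1/2}+a_2y)\}\le2e^{-y}$ for a semimetric $D$ and all $y>0$. If the index set has diameter at most $MD_0$ and entropy at most $Md\log(2/x)$ at each radius $xD_0$, $0<x\le1$, then $E\sup_{s,t}|X_s-X_t|\le MD_0(a_1d^{1/2}+a_2d)$ \citep[Theorem 3.5]{Dir15}.
\item[\rm (T2)] The sets $\{g<0\}$, with $g$ in a $d$-dimensional space of functions, have $L_1(Q)$-entropy at most $Md\log(2/x)$ at radius $x\le1$, for every probability measure $Q$ \citep[Section 2.6]{VW96}.
\item[\rm (T3)] For a class of kernels and an independent copy $(Z_j')$ of the sample,
$$E\sup_k\Big|\sum_{i\ne j}k(Z_i,Z_j)\Big|\le ME\sup_k\Big|\sum_{i\ne j}k(Z_i,Z_j')\Big|.$$
For independent random signs $\epsilon_i,\epsilon_j'$, the sub-exponential norm of $\sum a_{ij}\epsilon_i\epsilon_j'$ is at most $M(\sum a_{ij}^2)^{1/2}$ \citep[Sections 3.1--3.2]{dPG99}.
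\item[\rm (T4)] Let $W$ be a function of independent variables, and let $W^{(i)}$ be its value after the $i$th variable is replaced by an independent copy. For $y\ge2$,
$\|W-EW\|_{L_y}\le My^{1/2}\|\{\sum_i(W-W^{(i)})^2\}^{1/2}\|_{L_y}$ \citep[Theorem 2]{BBLM05}.
\end{description}

A $U$-statistic is the average, over permutations of the sample, of a mean over $\lfloor n/2\rfloor$ disjoint pairs. Hence, for $Y=S_n(\bbeta_0)-B$ as well as for $Y=\bar\xi$, every unit projection of $Y$ has sub-Gaussian norm at most $Mn^{-1/2}$. A net argument and a union bound give
\begin{equation}\label{eq:sg}
\|Y_J\|\le M(|J|/n)^{1/2}+O_P(n^{-1/2}),\qquad \|DY\|_\infty\le M\{\log(2p)/n\}^{1/2}+O_P(n^{-1/2}).
\end{equation}
Here $J$ is any non-random index set, and $D$ is any non-random matrix with at most $p$ rows and $\|D\|\le M$.

We also use the following fact repeatedly. If a differentiable convex function has positive outward radial derivative everywhere on a sphere, then it attains its minimum, and all its minimizers lie inside the sphere.

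\section{Auxiliary lemmas}

Let $S(\yy)=E\tilde S_n(\bbeta_0+\yy)$. Conditions (C1)--(C4) are assumed throughout.

\begin{lemma}\label{lem1}
We have $\|A\|\le M$, $\|S(\yy)-A\yy\|\le M\|\yy\|^2$, $\|B\|\le Mh^2$ and
$$\|ES_n(\bbeta_0+\Delta)-B-A\Delta\|\le M\|\Delta\|(\|\Delta\|+h).$$
\end{lemma}

\begin{proof}
We have $S(\yy)=E\{\ww P_{ij}(\ww^T\yy)\}$, where
\begin{equation}\label{eq:P}
P_{ij}(s)=P(\delta_i=1,\ e_i-e_j<s\mid\xx_i,\xx_j)=\int f(t)G_i(t)H_j(t-s)\,dt.
\end{equation}
Since $P_{ij}(0)=P_{ji}(0)$, we get $S(0)=0$. The function $k_j=-H_j'$ is a density bounded by $2K$, and $fG_i$ has variation at most $2K$. Therefore
$$m_{ij}(s)=P_{ij}'(s)=\int(fG_i)(t+s)k_j(t)\,dt$$
is bounded by $K$ and is $4K^2$-Lipschitz. By (C1), $\nabla S(\yy)=E\{\ww\ww^Tm_{ij}(\ww^T\yy)\}$ has bounded norm, and $\|\nabla S(\yy)-A\|\le M\|\yy\|$. This proves the first two claims. The other two follow from $B=E\{S(\zeta)-A\zeta\}$ and $ES_n(\bbeta_0+\Delta)-B=E\{S(\zeta+\Delta)-S(\zeta)\}$.
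\end{proof}

\begin{lemma}\label{lem2}
Let $J\subset I\subset\{1,\ldots,p\}$ with $|J|\le n^{1/2}$ and $d=|I|\le n$. Let $W$ be the supremum of
$$\|\{S_n(\bbeta_0+\Delta)-ES_n(\bbeta_0+\Delta)-\bar\xi\}_J\|$$
over $\Delta$ supported on $I$ with $\|\Delta\|\le R$. Then $EW\le M\{(R+h)(d/n)^{1/2}+d/n\}$. If $|J|=1$, then also $P\{W>EW+M(y/n)^{1/2}\}\le e^{-y}$ for $2\le y\le n$.
\end{lemma}

\begin{proof}
For the first claim, by averaging over $\zz$, it suffices to prove for each fixed $\zeta\in\re^p$ that
\begin{equation}\label{eq:raw}
E\sup_\Delta\|\{\tilde S_n(\bbeta_0+\zeta+\Delta)-S(\zeta+\Delta)-\bar\xi\}_J\|\le M\{(R+\|\zeta\|)(d/n)^{1/2}+d/n\}.
\end{equation}
Let $\vv$ range over the vectors supported on $J$ with $\|\vv\|\le1$, and put $\yy=\zeta+\Delta$. Apply Hoeffding's decomposition to the kernel $k_{\vv,\Delta}(Z_i,Z_j)=\delta_i\vv^T\ww I(e_i-e_j<\ww^T\yy)$.

\emph{Linear part.} This is the centered sample mean of
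$$g_{\vv,\yy}(Z_i)=E_{\xx_j}\Big[\vv^T\ww\Big\{\delta_iH_j(e_i-\ww^T\yy)-\int_{-\infty}^{e_i-\ww^T\yy}fG_j\Big\}\Big],$$
and $g_{\vv,0}(Z_i)=\vv^T\xi_i$ has mean zero. The expression in braces is $3K$-Lipschitz in $\ww^T\yy$. Products of sub-Gaussian variables are sub-exponential. So, by Jensen's inequality, the increments of $g_{\vv,\zeta+\Delta}-g_{\vv,0}$ have sub-exponential norm at most
$$M\{(R+\|\zeta\|)\|\vv-\vv'\|+\|\Delta-\Delta'\|\}.$$
This function vanishes at $\vv=0$, and its index has dimension at most $2d$. Bernstein's inequality and (T1) bound its contribution by $M(R+\|\zeta\|)(d/n)^{1/2}$.

\emph{Degenerate part.} Decouple by (T3), and symmetrize in each of the two samples. The expected supremum of the degenerate part is then at most
$$Mn^{-2}E\sup_{\vv,\Delta}\Big|\sum_{i\ne j}\epsilon_i\epsilon_j'k_{\vv,\Delta}(Z_i,Z_j')\Big|.$$
Let $Q$ be the empirical law of the $n^2$ pairs $(Z_i,Z_j')$, and put $\Lambda=\sup_\vv\|\vv^T\ww\|_{L_4(Q)}$. If $D_\Delta$ is the set in the indicator, then
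$$\|k_{\vv,\Delta}-k_{\vv',\Delta'}\|_{L_2(Q)}\le\Lambda\|\vv-\vv'\|+\Lambda\,Q(D_\Delta\triangle D_{\Delta'})^{1/4}.$$
By (T2), the $L_2(Q)$-entropy at radius $x\Lambda$ is at most $Md\log(2/x)$. Applying (T3) and (T1) conditionally on the data gives the bound $M(d/n)E\Lambda$.

It remains to bound $E\Lambda$. For fixed $\vv$, the independent variables $|\vv^T\xx_i|$ are stochastically dominated by $M(1+|N_i|)$, with $N_i$ standard normal. Gaussian concentration shows that their $\ell_4$ norm exceeds $M(n^{1/4}+y^{1/2})$ with probability at most $e^{-y}$. A $1/2$-net of size $5^{|J|}$ gives $E\Lambda\le M(1+|J|^{1/2}n^{-1/4})\le M$. This proves \eqref{eq:raw}.

\emph{Concentration.} If $J=\{l\}$, replacing $Z_i$ by $Z_i'$ changes $W$ by at most $Mn^{-1}(1+|x_{il}|+|x_{il}'|+n^{-1}\sum_j|x_{jl}|)$. The sum of squared changes is at most $Mn^{-2}\sum_i(1+x_{il}^2+x_{il}'^2)$. By Bernstein's inequality, its square root has $L_y$ norm at most $Mn^{-1/2}$ for $y\le n$. Now apply (T4) and Markov's inequality.
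\end{proof}

\begin{lemma}\label{lem3}
There are constants $t_0$, with $0<F(t_0)\le1/2$, and $c_0>0$ with the following property. For all sufficiently small $a>0$, all $\Sigma$ and all unit vectors $\uu$,
$$P\{\min(\tau_i,\tau_j)>t_0,\ \ww^T\uu\ge2a,\ ah\le r\le h/a\}\ge c_0.$$
Moreover, the eigenvalues of $\Gamma$ lie in $[c,M]$.
\end{lemma}

\begin{proof}
Splitting the integral at $t_0$ gives $m_{ij}(0)\le2KF(t_0)+KG_i(t_0)G_j(t_0)$. Take $F(t_0)$ to be a small positive constant. Then (C4) gives
$$E[(\ww^T\uu)^2I\{\min(\tau_i,\tau_j)>t_0\}]\ge c.$$
By the Cauchy--Schwarz inequality, $P(\tau>t_0)\ge c$. Hence the law $P_*$ of $\xx$ given $\tau>t_0$ is sub-Gaussian, with covariance at least $cI_p$.

Let $\xx_i,\xx_j,\xx_k$ be independent with law $P_*$, and write $\|\yy\|_\Sigma^2=\yy^T\Sigma\yy$. For fixed $\yy$, the variable $X=\|\xx_k-\yy\|_\Sigma^2$ satisfies
$$E_*X\ge ch^2+\|E_*\xx-\yy\|_\Sigma^2,\qquad E_*X^2\le M(h^4+\|E_*\xx-\yy\|_\Sigma^4).$$
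By the Paley--Zygmund inequality, $P_*(r_{ik}\ge2a_0h\mid\xx_i,\xx_j)\ge c$ for a constant $a_0>0$. If $r_{ij}<a_0h$ and $r_{ik}\ge2a_0h$, then $r_{jk}\ge a_0h$. Since $(\ww_{ij}^T\uu)^2\le2(\ww_{ik}^T\uu)^2+2(\ww_{jk}^T\uu)^2$, we obtain
$$cE_*\{(\ww^T\uu)^2I(r<a_0h)\}\le4E_*\{(\ww^T\uu)^2I(r\ge a_0h)\}.$$
The last expectation is therefore at least $c$. Fourth moments are bounded, so $P_*(|\ww^T\uu|\ge2a,\ r\ge ah)\ge c$ for all small $a$. Markov's inequality gives $P_*(r>h/a)\le Ma^2$. The first claim follows from the symmetry of $\ww$ and from $P(\tau>t_0)\ge c$.

For the second claim, let $s_0(t)=P(e_j\ge t)$ and $s_1(t)=E\{\xx_jI(e_j\ge t)\}$. Then $\xi_i$ is the integral of $s_0(t)\xx_i-s_1(t)$ against the martingale $\delta_iI(e_i\le t)-\int_{-\infty}^tI(e_i\ge s)f(s)\bar F(s)^{-1}ds$. Thus
$$\uu^T\Gamma\uu=\int E\big[\{s_0(t)\uu^T\xx_i-\uu^Ts_1(t)\}^2G_i(t)\big]f(t)\,dt\le M.$$
For $t\le t_0$ we have $s_0(t)\ge c$, and the expectation is at least $s_0(t)^2P(\tau>t_0)\mathrm{Var}_*(\uu^T\xx)\ge c$.
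\end{proof}

The next lemma is the curvature bound. It uses only pairs that fail before $t_0$ and would be censored after $t_0$, on the residual scale.

\begin{lemma}\label{lem4}
Let $h\le1$ and $q\log n=o(nh)$. There are constants $\kappa,r_0,c_1>0$ such that whp
\begin{equation}\label{eq:rsc}
\uu^T\{S_n(\bbeta+t\uu)-S_n(\bbeta)\}\ge\kappa t
\end{equation}
for all $\bbeta$ with $\bbeta_2=0$ and $\|\bbeta-\bbeta_0\|\le r_0$, all $t\in(0,1]$, and all unit vectors $\uu$ with
\begin{equation}\label{eq:cone}
\min\{\|\uu\|_1^2\log(2p),\,p\}\le c_1n\max(t,h).
\end{equation}
On the same event, \eqref{eq:rsc} holds for every smoothing matrix between $\Sigma/K$ and $K\Sigma$.
\end{lemma}

\begin{proof}
The sub-density of $\varepsilon_j-\varepsilon_i$ on $\{\max(\varepsilon_i,\varepsilon_j)\le t_0\}$ is continuous, bounded by $K$, and positive at zero. Fix $a<1$ in Lemma \ref{lem3} so small that this sub-density is at least $c$ on $[-2a,2a]$. Then fix $r_0\le1$ so that $P(|\ww^T\Delta|>a)\le c_0/2$ whenever $\|\Delta\|\le r_0$.

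\emph{Reduction to counting.} Put $\Delta=\bbeta-\bbeta_0$, $s=\max(t,h)$ and $D=\varepsilon_j-\varepsilon_i+\ww^T\Delta$. Call a pair regular if
$$\max(\varepsilon_i,\varepsilon_j)\le t_0<\min(\tau_i,\tau_j),\qquad ah\le r\le h/a.$$
Call it useful if, in addition, $-as\le D\le0$ and $\ww^T\uu\ge a$. Every pair contributes a non-negative term to the left side of \eqref{eq:rsc}. A useful pair contributes at least $a$ times the normal measure of $[D/r,(D+at)/r]$. If $t\ge h$, this interval contains zero and has length at least $a^2$. If $t<h$, it lies in $[-1,1]$ and has length at least $a^2t/h$. In both cases the contribution is at least $ct/s$. This remains true if $r$ is multiplied by a factor in $[K^{-1/2},K^{1/2}]$. It therefore suffices to show that whp the proportion of useful pairs is at least $cs$, uniformly in $(\Delta,t,\uu)$.

It is enough to prove this for $\lfloor n/2\rfloor$ disjoint pairs. Indeed, Markov's inequality then shows that whp the same uniform bound holds for at least half of all permutations of the sample, and we average over permutations.

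\emph{Discretization.} Let $\Delta'$ range over an $n^{-3}$-net of the $q$-dimensional ball of radius $r_0$. Let $s'$ range over the numbers $2^kh\le1$, $k\ge0$. There are at most $\exp(Mq\log n)$ choices of $(\Delta',s')$. Let $\mathcal E=\mathcal E(\Delta',s')$ be the event that a pair is regular and
$$-3as'/4\le\varepsilon_j-\varepsilon_i+\ww^T\Delta'\le-as'/4.$$
Whp the first $q$ coordinates of $\ww$ have norm at most $n$ for all the disjoint pairs. Also $n^{-2}\le ah/4$ for large $n$. Given $(\Delta,s)$, choose $\|\Delta'-\Delta\|\le n^{-3}$ and $s'\le s<2s'$. A pair in $\mathcal E$ with $\ww^T\uu\ge a$ is then useful.

\emph{One grid point.} The errors are independent of $(\xx,\tau)$. Lemma \ref{lem3} and the choices of $a$ and $r_0$ therefore give, for every unit $\uu$,
$$P(\mathcal E,\ \ww^T\uu\ge2a)\ge cs',\qquad P(\mathcal E\mid\xx_i,\xx_j)\le Ks'.$$
Hence the law of $\ww$ given $\mathcal E$ has bounded density with respect to its unconditional law, and so is sub-Gaussian. Also $P(\ww^T\uu\ge2a\mid\mathcal E)\ge c_2$ for a constant $c_2>0$. With probability at least $1-e^{-cns'}$, the number $N$ of disjoint pairs in $\mathcal E$ is at least $cns'$. Given which pairs these are, their differences $\ww^{(1)},\ldots,\ww^{(N)}$ are independent with this conditional law.

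Let $\chi(y)=\min\{1,(y/a-1)_+\}$, which lies between $I(y\ge2a)$ and $I(y\ge a)$. Let $\mathcal U$ be the set of unit vectors for which the left side of \eqref{eq:cone} is at most $2c_1ns'$. For random signs $\epsilon_k$,
$$E\Big\|\sum_k\epsilon_k\ww^{(k)}\Big\|_\infty\le M\{N\log(2p)\}^{1/2},\qquad E\Big\|\sum_k\epsilon_k\ww^{(k)}\Big\|\le M(Np)^{1/2}.$$
Symmetrization and contraction now give
$$E\sup_{\uu\in\mathcal U}\Big|N^{-1}\sum_k\chi(\uu^T\ww^{(k)})-E\{\chi(\uu^T\ww)\mid\mathcal E\}\Big|\le M(c_1ns'/N)^{1/2}\le c_2/4,$$
if $c_1$ is small. By the bounded difference inequality, the supremum exceeds $c_2/2$ with probability at most $e^{-cN}$. Outside this event, for every $\uu\in\mathcal U$ at least $c_2N/2$ of these pairs have $\ww^T\uu\ge a$. The total failure probability over the grid is at most $2\exp(Mq\log n-cnh)$, which tends to zero.
\end{proof}

\begin{lemma}\label{lem5}
If (M) holds and $h\le K$, then $-\balpha^TB\ge ch^2$.
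\end{lemma}

\begin{proof}
Given $\xx_i$ and $\xx_j$, the variable $s=\ww^T\zeta$ is $N(0,r^2)$. By symmetry in $s$ and in $(i,j)$,
$$4B=E[\ww\{P_{ij}(s)+P_{ij}(-s)-P_{ji}(s)-P_{ji}(-s)\}].$$
Insert \eqref{eq:P}, and replace $t$ by $t-s$ in the two terms evaluated at $-s$. The integrand factorizes:
\begin{equation}\label{eq:bias}
4B=E\Big\{\ww\int\varphi_s(t)\psi_s(t)\,dt\Big\},
\end{equation}
where
$$\varphi_s(t)=f(t)\bar F(t-s)-f(t-s)\bar F(t),\qquad \psi_s(t)=G_i(t)G_j(t-s)-G_j(t)G_i(t-s).$$

The error hazard is non-decreasing, so $\varphi_s/s\ge0$. For $0<s\le1$ we have $\int\varphi_s=P(|\varepsilon_i-\varepsilon_j|<s)\ge cs$. Also $|\varphi_s(t)|\le|f(t)-f(t-s)|+Ksf(t)$. Hence $s^{-1}\int_{|t|>T}\varphi_s$ is at most the variation of $f$ on $\{|t|\ge T-1\}$ plus $KP(|\varepsilon|>T)$. For a large constant $T$ we conclude that $\int_{-T}^T\varphi_s\ge cs$ for all $0<s\le1$.

Let $y_i=\xx_i^T\balpha$, and let $\nu$ be the hazard function of $V$. Then
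$$\psi_s(t)=G_i(t)G_j(t)\Big[\exp\Big\{\int_{t-s}^t\nu(v+y_j)\,dv\Big\}-\exp\Big\{\int_{t-s}^t\nu(v+y_i)\,dv\Big\}\Big].$$
Thus $(y_j-y_i)\psi_s(t)/s$ extends to a continuous function of $(s,t,y_i,y_j)$. It is non-negative, and it is positive when $y_i\ne y_j$, including at $s=0$. So it is at least $c$ on the compact set where $0\le s\le1$, $\max(|t|,|y_i|,|y_j|)\le T$ and $y_i-y_j\ge2a/K$.

Apply Lemma \ref{lem3} with $\uu=\balpha/\|\balpha\|$, and enlarge $T$ if necessary. With probability at least $c_0/2$, the pair $(y_i,y_j)$ satisfies these constraints and $ah\le r\le h/a$. Independently, $s/r\in[a/(2K),a/K]$ with probability at least $c$, and then $ch\le s\le1$. The integrand of $-\balpha^TB$ in \eqref{eq:bias} is non-negative everywhere, and on this event its integral in $t$ is at least $cs^2\ge ch^2$.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
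Since $b^{-2}\le1+\omega^2$, condition (C6) gives
\begin{equation}\label{eq:small}
\max\big[h^2,\ \mu\omega,\ \{\log(2p)/n\}^{1/2}\big]\le\gamma\mu^{1/2},\qquad \max\{\mu^{1/2},(q/n)^{1/2}\}\le\gamma b,\qquad n^{-1/2}=o(\mu^{1/2}).
\end{equation}
We work on the event of Lemma \ref{lem4}. By (C5), for large $n$ every unit vector with $\|\uu\|_1\le4q^{1/2}$ satisfies \eqref{eq:cone} for all $t$.

\emph{Step 1: a sparse fixed point.} Let $R_0=M_1\{(q/n)^{1/2}+\gamma\mu^{1/2}\}$, with $M_1$ a large constant. For small $\gamma$ we have $R_0\le\min(r_0,b/8)$. Let $\hat\bbeta$ minimize
$$L_n(\btheta)+\mu\sum_{l\le q}\log|\theta_l|\quad\text{over}\quad\{\btheta:\btheta_2=0,\ \|\btheta-\bbeta_0\|\le R_0\}.$$
At distance $t$ from $\bbeta_0$, the radial derivative is at least $\kappa t-\|S_{n1}(\bbeta_0)\|-2\mu\omega$. By Lemma \ref{lem1}, \eqref{eq:sg} and \eqref{eq:small}, this is positive at $t=R_0$ whp. So $\hat\bbeta$ is an interior stationary point, and
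\begin{equation}\label{eq:fix}
S_{n1}(\hat\bbeta)+\mu\hat\bbeta_1^{-1}=0.
\end{equation}
This equation says that $\eta(\hat\bbeta)=\hat\bbeta$. The signs are correct because $R_0\le b/8$. Finally, the radial derivative vanishes at $\hat\bbeta$, so
$$\kappa\|\hat\bbeta-\bbeta_0\|\le\|S_{n1}(\bbeta_0)\|+2\mu\omega=O_P(\rho).$$

\emph{Step 2: part (b).} Lemmas \ref{lem1} and \ref{lem2}, with $I=J=\{1,\ldots,q\}$, give
\begin{equation}\label{eq:lin}
\sup_{\Delta_2=0,\ \|\Delta\|\le R}\|S_{n1}(\bbeta_0+\Delta)-\bar\xi_1-B_1-A_1\Delta_1\|\le MR(R+h)+O_P\{(R+h)(q/n)^{1/2}+q/n\}.
\end{equation}
Taking $R$ to be an arbitrarily large multiple of $\rho$ and using \eqref{eq:fix} proves the expansion. Under the two additional conditions, both bias terms are $o(n^{-1/2})$, and
$$n^{1/2}\rho(\rho+h)=O(qn^{-1/2}+q^{1/2}h)=o(1).$$
The variables $\vv^TA_1^{-1}\xi_{i1}$ are centered and uniformly sub-Gaussian. Their variance is at least $c$ by Lemmas \ref{lem1} and \ref{lem3}. Lyapunov's theorem gives \eqref{eq:clt}.

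\emph{Step 3: the inactive scores.} We claim that whp
\begin{equation}\label{eq:null}
\|S_{n2}(\hat\bbeta)\|_\infty\le M\gamma\mu^{1/2}.
\end{equation}
Since $(q/n)^{1/2}=o(\mu^{1/4})$ and $h\le\mu^{1/4}\le1$, we have
$$(R_0+h)(q/n)^{1/2}+q/n=o(\mu^{1/2}),\qquad R_0(R_0+h)\le M\gamma\mu^{1/2}+o(\mu^{1/2}).$$
Thus \eqref{eq:fix} and \eqref{eq:lin}, with $R=R_0$, give $\|\hat\bbeta_1-\bbeta_{10}+A_1^{-1}\bar\xi_1\|\le M\gamma\mu^{1/2}$ whp.

For each $l>q$, apply Lemma \ref{lem2} with $J=\{l\}$, $I=\{1,\ldots,q,l\}$, $R=R_0$ and $y=2\gamma^2\lambda$. The total failure probability is at most $pe^{-y}\le e^{-y/2}\to0$. Together with Lemma \ref{lem1}, this shows that whp
$$\|S_{n2}(\hat\bbeta)-\bar\xi_2-A_{21}(\hat\bbeta_1-\bbeta_{10})\|_\infty\le M\gamma\mu^{1/2},$$
where $A_{21}$ is the lower left block of $A$. By \eqref{eq:sg}, also $\|\bar\xi_2-A_{21}A_1^{-1}\bar\xi_1\|_\infty\le M\gamma\mu^{1/2}$ whp. These three bounds prove \eqref{eq:null}.

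\emph{Step 4: contraction.} Let $\|\bbeta-\hat\bbeta\|=2t\in(0,3b/8]$, and let $\Psi$ be the objective in \eqref{eq:bar}. For $l\le q$, both $\beta_l$ and $\hat\beta_l$ lie within $|\beta_{0l}|/2$ of $\beta_{0l}$. In particular, $\hat\bbeta$ is feasible in \eqref{eq:bar}. Take any feasible $\btheta=\hat\bbeta+t\uu$ with $\|\uu\|=1$, and put $\Pi=\sum_{l>q,\,\beta_l\ne0}\theta_l^2/\beta_l^2$. By \eqref{eq:fix},
\begin{equation}\label{eq:rad}
t\uu^T\nabla\Psi(\btheta)=t\uu^T\{S_n(\btheta)-S_n(\hat\bbeta)\}+\mu\Pi+t\uu_2^TS_{n2}(\hat\bbeta)
+\mu t\sum_{l\le q}u_l\Big(\frac{tu_l}{\beta_l^2}+\frac{\hat\beta_l^2-\beta_l^2}{\beta_l^2\hat\beta_l}\Big).
\end{equation}
The last fraction is at most $24|\hat\beta_l-\beta_l|/b^2$ in absolute value. So the last term is at least $-48\gamma^2t^2$.

By the Cauchy--Schwarz inequality, $t\|\uu_2\|_1\le\|\bbeta_2\|\Pi^{1/2}\le2t\Pi^{1/2}$. With \eqref{eq:null}, this gives
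$$\mu\Pi/2+t\uu_2^TS_{n2}(\hat\bbeta)\ge\mu\Pi/2-M\gamma t(\mu\Pi)^{1/2}\ge-M\gamma^2t^2.$$

It remains to bound the first term of \eqref{eq:rad} plus $\mu\Pi/2$. Both are non-negative. If $\uu$ satisfies \eqref{eq:cone}, the first term is at least $\kappa t^2$. If it does not, then
$$(2q+8\Pi)\log(2p)\ge\|\uu\|_1^2\log(2p)>c_1n\max(t,h).$$
For large $n$ we have $2q\log(2p)\le c_1nh/2$, so $\Pi\ge c_1nt/\{16\log(2p)\}$. Hence $\mu\Pi/2\ge c_1t/(32\gamma^2)\ge\kappa t^2$ for small $\gamma$.

In either case, \eqref{eq:rad} is at least $(\kappa-M\gamma^2)t^2>0$. By convexity,
$$\|\eta(\bbeta)-\hat\bbeta\|\le t=\|\bbeta-\hat\bbeta\|/2.$$
The ball of radius $3b/8$ about $\hat\bbeta$ contains $\mathcal B$. Geometric convergence and uniqueness of the fixed point follow.

\emph{Step 5: starting values.} Put $t=b/4$. Suppose that $p\le\gamma^2nb^2$. Then every unit vector satisfies \eqref{eq:cone} at this $t$. Also $\|S_n(\bbeta_0)\|\le M\gamma b$ whp, by Lemma \ref{lem1}, \eqref{eq:sg} and \eqref{eq:small}. On the boundary of $\mathcal B$ the radial derivative of $L_n$ is thus at least $\kappa b/4-M\gamma b>0$. So $\tilde\bbeta$ exists and lies in $\mathcal B$.

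Suppose instead that $q\lambda\le\gamma^2nb^2$. The same three results give $\|S_n(\bbeta_0)\|_\infty\le\mu^{1/2}/2$ whp. If $\check\bbeta\notin\mathcal B$, convexity provides a unit $\uu$ such that the LASSO objective is no larger at $\bbeta_0+t\uu$ than at $\bbeta_0$. Therefore
$$0\le L_n(\bbeta_0+t\uu)-L_n(\bbeta_0)-t\uu^TS_n(\bbeta_0)\le t\mu^{1/2}(3\|\uu_1\|_1-\|\uu_2\|_1)/2.$$
It follows that $\|\uu\|_1\le4q^{1/2}$. Integrating \eqref{eq:rsc} shows that the middle expression is at least $\kappa t^2/2$. Hence $b/4\le3(q\mu)^{1/2}/\kappa\le3\gamma b/\kappa$, which is false for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Put $h=(p/n)^{1/2}$, the bandwidth of $I_p/n$. Then $q\log(np)/(nh)\le2(p/n)^{1/2}\log n\to0$ and $nh^4\to0$. So (C5) and (C6) hold with this $h$ for large $n$. By the last sentence of Lemma \ref{lem4}, inequality \eqref{eq:rsc} holds for the given $\Sigma$.

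We have $\|\Sigma^{1/2}\zz\|\le(K/n)^{1/2}\|\zz\|$, and the right side does not depend on the data. Apply \eqref{eq:raw} with $I=J=\{1,\ldots,p\}$, shift zero and radius $R+(K/n)^{1/2}\|\zz\|$. Average over $\zz$, and use $\|S(\yy)-A\yy\|\le M\|\yy\|^2$. For $R=O(h)$ this gives
$$\sup_{\|\Delta\|\le R}\|S_n(\bbeta_0+\Delta)-\bar\xi-A\Delta\|=O_P(p/n)=o_P(n^{-1/2}).$$
At $\Delta=0$, this and \eqref{eq:sg} for $\bar\xi$ supply the bounds on $S_n(\bbeta_0)$ used in Steps 1 and 5. Step 1 then gives \eqref{eq:fix} and $\|\hat\bbeta-\bbeta_0\|=O_P(h)$. Since $\mu\omega=o(n^{-1/2})$, we obtain, in Euclidean norm,
$$\hat\bbeta_1-\bbeta_{10}=-A_1^{-1}\bar\xi_1+o_P(n^{-1/2}),\qquad S_{n2}(\hat\bbeta)=\bar\xi_2-A_{21}A_1^{-1}\bar\xi_1+o_P(n^{-1/2}).$$
These imply \eqref{eq:clt} and \eqref{eq:null}. Step 4 applies without change.

(b) Suppose that the oracle property holds. Passing to the limit in the first-order condition of \eqref{eq:bar} gives \eqref{eq:fix} whp. Since $q$ is fixed, \eqref{eq:clt} gives $\hat\bbeta_1-\bbeta_{10}=O_P(n^{-1/2})$. The bound \eqref{eq:lin} uses only Lemmas \ref{lem1} and \ref{lem2}, so it applies here. As $\lambda=o(n^{1/2})$, it yields
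$$n^{1/2}A_1(\hat\bbeta_1-\bbeta_{10})=-n^{1/2}\bar\xi_1-n^{1/2}B_1+O_P(h)+o_P(1).$$
Because $h^2\le K$, the non-random sequence $n^{1/2}B_1$ is bounded. Lemma \ref{lem5} then forces $h\to0$.

Now multiply by $\bbeta_{10}^T/(\bbeta_{10}^T\Gamma_1\bbeta_{10})^{1/2}$. The left side tends to $N(0,1)$ by \eqref{eq:clt}. So does the first term on the right, by Lyapunov's theorem. Hence $n^{1/2}\bbeta_0^TB\to0$. By Lemma \ref{lem5}, $n^{1/2}h^2\to0$, that is, $p=o(n^{1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Conditions (C1)--(C3) hold, and (M) holds with $\balpha=(1,1,0,\ldots,0)^T$. The law of $(\xx,\varepsilon,\tau)$ is invariant under orthogonal maps of $\xx$ that fix $\balpha$. Hence $B$ is a multiple of $\balpha$, and $A$ is a linear combination of $I_p$ and $\balpha\balpha^T$. The eigenvalues of $A$ do not depend on $p$. They are positive because $m_{ij}(0)\ge\int f^2G_iG_j>0$. So (C4) holds, and part (a) follows from Theorem \ref{thm1}(a).

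For part (b), the assumptions imply $p^2/n\to\infty$ and $\mu=o(p^2/n^2)$. By Lemma \ref{lem5}, $-A^{-1}B=d_n\balpha$ with $d_n\ge c\sigma^2p/n$.

We first confine the iterates. Since $p=o(nh)$, all unit vectors satisfy \eqref{eq:cone} for large $n$. Since $h^2=o\{(p/n)^{1/2}\}$, whp $\|S_n(\bbeta_0)\|\le M(p/n)^{1/2}$. Let $R=M_2(p/n)^{1/2}$, and suppose that $\|\bbeta-\bbeta_0\|\le R$. At distance $R$ from $\bbeta_0$, the radial derivative of the objective in \eqref{eq:bar} is at least
$$\kappa R-M(p/n)^{1/2}-M\mu,$$
because the penalty on the inactive coordinates contributes a non-negative amount. This is positive for a large constant $M_2$ that does not depend on $\sigma$. The same argument applies to $L_n$ itself. So whp $\tilde\bbeta$ and all the iterates lie within distance $R$ of $\bbeta_0$.

Apply Lemmas \ref{lem1} and \ref{lem2} to each of the first two coordinates, with $I=\{1,\ldots,p\}$ and $y=p^2/n$. Note that $\bar\xi_J=o_P(p/n)$ for $J=\{1,2\}$, and that $A$ has no non-zero entries linking $J$ to the other coordinates. Let $A_J$ be its leading $2\times2$ block. We find that whp
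$$\sup_{\|\btheta-\bbeta_0\|\le R}\big\|\{S_n(\btheta)\}_J-A_J(\btheta-\bbeta_0-d_n\balpha)_J\big\|\le M\sigma p/n.$$

Let $\bbeta$ be an iterate whose second coordinate satisfies $\beta_2\ge p/n$, and let $\btheta=\eta(\bbeta)$. For $l=1,2$, the $l$th coordinate of $S_n(\btheta)$ equals $-\mu\theta_l/\beta_l^2$. For $l=1$ this is $O(\mu)$. Multiplying by the second row of $A_J^{-1}$ gives
$$\theta_2\{1+(A_J^{-1})_{22}\,\mu/\beta_2^2\}\ge d_n-M\sigma p/n\ge(c\sigma^2-M\sigma)p/n\ge2p/n$$
for large $\sigma$. The factor in braces lies in $[1,2]$ for large $n$, because $\mu=o(p^2/n^2)$. Hence $\theta_2\ge p/n$. The same calculation with $S_n(\tilde\bbeta)=0$ shows that the second coordinate of $\tilde\bbeta$ is at least $2p/n$. Induction on $k$ completes the proof.
\end{proof}

\end{document}
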